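# Decentralized Task Offloading with $d$ Resources: One-Sweep Generalized Assignment Has Ratio $1/2+d^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users with heterogeneous demands can be assigned to edge servers in one sweep. The servers are revealed one at a time, each commits to a set of users that fits its capacity, and each user keeps its best offer. The greedy sweep earns half of the optimum. We determine how much more is possible when servers have $d$ resources and both rewards and demands may depend on the user and the server. On instances fixed in advance, the best ratio of a randomized sweep is $1/2+d^{-1/2+o(1)}$ as $d\to\infty$, and it exceeds $1/2$ for every $d$. The main tool is an online rounding in which servers respond to parities of earlier servers' coins. The same rounding, with a matching construction, shows that the configuration LP of $d$-resource generalized assignment has integrality gap $1-1/e+d^{-1/2+o(1)}$. It also gives a polynomial-time offline ratio above $1-1/e$ for every fixed $d$. The exponent $1/2$ is tight in both settings, but the constants in our guarantees are very small.

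## I. Introduction

An edge server runs several tasks at once, provided that together they fit its processors, memory and storage. Assigning users to such servers is a generalized assignment problem (GAP) with one knapsack constraint per server and resource.

Wang, Ye and Lui [1] study decentralized offloading with one resource and unknown rewards. Their algorithm H-DEBO estimates the rewards and then visits each server once. Each server solves a knapsack problem, following Cohen, Katzir and Raz [2]. This guarantees half of the optimum, and [1] defines regret against that half. Centralized algorithms do better. They achieve $1-1/e-\varepsilon$ for any fixed number of resources [3], and slightly more than $1-1/e$ for one resource [4].

This leads us to ask: *how much of the optimum can a single sweep guarantee, and how does the answer depend on the number of resources?* There are three difficulties.

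First, servers that randomize independently cannot beat $1/2$, even for matchings [7]. Their choices must be correlated. Second, with several resources a server may be forced to choose among whole bundles of users. A correlation that helps one member of a bundle can hurt arbitrarily many others. Third, a gain of order $d^{-1/2}$ calls for a strong response to many earlier decisions at once. Servers that respond to the same information tend to collide, and this loss can exceed the gain.

We address these difficulties with *parity-correlated offloading* (PCO). A responding server biases its decision by a sum of parities of earlier coins. The parities are selected online so that any two share few coins, which makes the unwanted correlations negligible. Our contributions are as follows.

- For every $\delta>0$ and $d\ge1$, PCO earns in expectation a fraction $1/2+c_\delta d^{-1/2-\delta}$ of the optimum in one sweep, where $c_\delta>0$ (Theorem 1). Rewards and demands are arbitrary, but fixed before the coins are drawn.
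- Offline, the same rounding earns a fraction $1-1/e+c_\delta d^{-1/2-\delta}$ of the configuration LP, in polynomial time for fixed $d$ and $\delta$ (Theorem 2). To our knowledge, no ratio above $1-1/e$ has been published for this problem when $d\ge2$.
- Neither margin can exceed $d^{-1/2}$ by more than a polylogarithmic factor (Theorem 4). The hard instances use server-dependent demands.
- In the bandit model of [1], PCO has regret bounded independently of the horizon against a benchmark above one half, with no assumption on reward gaps (Theorem 3).

## II. System Model

### A. User Task Offloading

There are $N$ users and $K$ servers. User $i$ earns $\mu_{ij}\ge0$ if server $j$ runs its task. Each user is served by at most one server. We ignore pairs with zero reward.

### B. Server Computing Capacity

At server $j$, user $i$ has a demand vector $c_{ij}\in\mathbb R_{\ge0}^d$, scaled so that every capacity is $1$. A set $S$ of users is *feasible* for $j$ if $\sum_{i\in S}c_{ij}\le\mathbf 1$. The heterogeneous assignment problem of [1] is the case $d=1$, $c_{ij}=c_i/C_j$.

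### C. Problem Formulation

*1) Offline assignment.* Let $\mathrm{OPT}$ be the largest total reward of an assignment that is feasible at every server.

A *lottery* $\lambda_j$ is a distribution on the feasible sets of server $j$. Its marginals are $y_{ij}=\Pr_{S\sim\lambda_j}(i\in S)$. The *configuration LP* maximizes $\sum_{i,j}\mu_{ij}y_{ij}$ over lotteries with $\sum_jy_{ij}\le1$ for all $i$. Its value $\mathrm{LP}$ is at least $\mathrm{OPT}$. Its integrality gap is the infimum of $\mathrm{OPT}/\mathrm{LP}$.

*2) One-sweep protocols.* In slot $j=1,\dots,K$, the data $(\mu_{ij},c_{ij})_i$ are revealed and server $j$ irrevocably *admits* a feasible set $A_j$. This choice may depend on the data of servers $1,\dots,j$ and on random bits. Afterwards each user goes to the best server that admitted it. The resulting assignment is feasible, and its reward is
$$\mathrm{ALG}=\sum_i\max\big(\{\mu_{ij}:i\in A_j\}\cup\{0\}\big).$$
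A protocol has ratio $\Gamma$ if $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{OPT}$ on every instance.

*3) Model discussion.* The matching phase of H-DEBO is a one-sweep protocol. In the language of online algorithms, the model is GAP with arriving bins, free disposal and an oblivious adversary. It excludes protocols that use data about unvisited servers or that reorder the servers.

## III. Decentralized Task Offloading Scheme

### A. Loads and Parameters

Given lotteries and a reward level $\theta>0$, the *load* of user $i$ is
$$z_i(\theta)=\sum_{j:\,\mu_{ij}\ge\theta}y_{ij}.$$
Put $v_i(\theta)=1-e^{-z_i(\theta)}$. Independent sampling gives user $i$ expected reward at least $\int_0^\infty v_i(\theta)\,d\theta$. We will improve this to $\int_0^\infty G(v_i(\theta))\,d\theta$, where
$$G(v)=(1-1.005\,\xi)\,v+\xi\,\psi(v),\tag{1}$$
$$\psi(v)=\Big[\min\big\{0.98\,(\min\{z,1\}-0.002),\ 100\,(0.99-v)\big\}\Big]_+,\qquad z=-\ln(1-v).$$

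Fix an even integer $g\ge8$ with $3/g<\delta$, and set
$$\sigma=\frac{10^{-5}}{\ln(100d)},\qquad k=\max\{k_0,\lceil d/\sigma\rceil\},\qquad \kappa=k^{1/g},\qquad R=g^g,$$
$$\eta=\frac1{\kappa^2\sqrt{2^Rk}},\qquad \xi=c_0\,k^{-1/2-3/g}.$$
Here $k_0$ is large and $c_0\le10^{-3}$ is small. Both depend only on $g$ and are fixed in Lemma 3.

A pair $(i,j)$ is *large* if some coordinate of $c_{ij}$ exceeds $\sigma$, and *small* otherwise. A feasible set contains at most $k$ large pairs. A *reward class* is an interval $[1.001^t,1.001^{t+1})$ with $t\in\mathbb Z$.

### B. Parity-Correlated Offloading

*1) Algorithm design.* Each server first computes a lottery and then rounds it. The lotteries do not depend on the rounding coins. Let
$$F(z)=G(1-e^{-z}),\qquad b(z)=\int_z^\infty e^{z-t}F'(t)\,dt,\qquad q=\lceil100/\xi\rceil.$$

**Algorithm 1: PCO**

1. Choose one mode for the whole sweep: request rounding with probability $\xi$, and parity rounding otherwise.
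2. For $j=1,\dots,K$:
   - Start from $y_{ij}=0$ and repeat the following $q$ times. Compute the bids $w_i=\int_0^{\mu_{ij}}b(z_i(\theta))\,d\theta$ at the current loads. Find a feasible set whose total bid is at least $1-1/q$ times the maximum. Add $1/q$ to $y_{ij}$ for each of its members.
   - Let $\lambda_j$ be uniform on the $q$ sets found, counted with multiplicity.
   - Obtain $A_j$ from $\lambda_j$ by the chosen rounding.

For fixed $d$, the knapsack step takes polynomial time by the approximation scheme for $d$-dimensional knapsack [11].

*2) Parity rounding.* Server $j$ draws two independent sets $S_j,S'_j\sim\lambda_j$ and admits one of them.

For each reward class, user $i$ keeps a *record*. It consists of the first $R$ servers $j$, or all of them if there are fewer, such that $i\in S_j$, the pair $(i,j)$ is large, $y_{ij}\le1/2$, and $\mu_{ij}$ lies in the class. For a nonempty set $Q$ of servers, let $\nu(Q)$ be the number of records that contain $Q$. Each server lies in at most $k$ records, so $\nu(Q)\le k$.

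Let $n\in\{g,g^2,\dots,g^g\}$. A set $Q$ of $n$ servers is *stable* if $\nu(Q)\ge1$ and
$$\nu(P)\le\kappa\,\nu(Q)\quad\text{for every }P\subset Q\text{ with }|P|=n/g.$$
Stability is determined in slot $\max Q$. Two distinct stable sets of size $n$ *conflict* if they share at least $n/g$ servers.

**Algorithm 2: Parity rounding**

At the start, draw $n$ uniformly from $\{g,g^2,\dots,g^g\}$. Server $j$ proceeds as follows, using fresh randomness.

1. Draw $S_j,S'_j$ and update the records. Become a *sender* or a *receiver* with equal probability.
2. Mark each stable $n$-set $Q$ with $\max Q=j$ independently with probability $\pi=1/(2\cdot4^R\kappa)$.
3. *Accept* such a marked $Q$ if $j$ is a receiver, all other members of $Q$ are senders, and no set marked so far conflicts with $Q$.
4. A sender draws $x_j\in\{\pm1\}$ uniformly. A receiver computes
$$h_j=-\eta\sum_{Q\text{ accepted},\ \max Q=j}\ \prod_{s\in Q\setminus\{j\}}x_s .$$
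It clips $h_j$ to $\bar h_j\in[-1/\kappa,1/\kappa]$ and draws $x_j\in\{\pm1\}$ with mean $\bar h_j$.
5. Admit $A_j=S_j$ if $x_j=1$, and $A_j=S'_j$ otherwise.

*3) Request rounding.* This mode serves only small pairs. User $i$ is *active* with probability $0.99$ and draws $U_i$ uniformly from $[0,1)$, independently of other users. It keeps a step function $u_i:[0,1)\to\mathbb R_{\ge0}$, initially zero.

When $(i,j)$ is small, the user picks a set $I_{ij}$ of measure $y_{ij}$ on which $u_i$ is lowest, breaking ties deterministically. On $I_{ij}$ it replaces $u_i$ by $\max\{u_i,\mu_{ij}\}$. It sends a request if it is active and $U_i\in I_{ij}$. The server admits all requesters if they fit together, and nobody otherwise.

As in H-DEBO, all users contact server $j$ in slot $j$, and only user–server messages are needed. Users carry the mode, the value $n$, and their own records with the associated roles, signs and marks. These messages are longer than those of H-DEBO.

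### C. Performance Analysis of PCO

*1) Main result.*

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ such that, for every $d\ge1$ and every instance with $d$ resources, PCO satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\Big(\frac12+c_\delta\,d^{-1/2-\delta}\Big)\mathrm{OPT}.$$
*For fixed $d$ and $\delta$ it runs in polynomial time.*

Appendix A derives the theorem from the following lemmas, which are proved in Appendices B–F.

*2) Quality of the lotteries.*

**Lemma 1.** *The lotteries of Algorithm 1 satisfy*
$$\sum_i\int_0^\infty G(v_i(\theta))\,d\theta\ge\Big(1-\frac3q\Big)\Big(\frac12+0.09\,\xi\Big)\mathrm{OPT}.$$

*3) Supply of parities.* Lemmas 2–5 hold for any fixed sequence of lotteries. The first shows that every full record is likely enough to contain an accepted set, however the records overlap.

**Lemma 2.** *Any two accepted sets share fewer than $n/g$ servers. Conditional on $S_1,\dots,S_K$, a record of size $R$ contains an accepted set with probability at least $8^{-R}/(4g\kappa)$.*

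*4) Rounding guarantees.* For a fixed user $i$, the *mass* of a set $J$ of servers is $\sum_{j\in J}y_{ij}$. Let $\mathrm{miss}(J)$ be the probability that no server of $J$ admits $i$ under parity rounding.

**Lemma 3.** *The constants $c_0,k_0$ can be chosen, depending only on $g$, so that the following hold for every user $i$ and every set $J$ of mass $z$.*

*(a) We have $\mathrm{miss}(J)\le e^{-z}+0.001\,\xi\,(1-e^{-z})$.*

*(b) Suppose $z\le5$. Suppose also that, for some reward class, the servers with $\mu_{ij}$ in that class have mass at most $5$, and those among them that lie in $J$ and form large pairs with $i$ have mass at least $10^{-8}$. Then $\mathrm{miss}(J)\le e^{-z}-2\xi$.*

Part (a) also protects small pairs, which take no part in forming the parities.

**Lemma 4.** *Let $z^{\rm s}_i(\theta)$ be the part of $z_i(\theta)$ that comes from small pairs. Under request rounding, user $i$ receives reward at least $\theta$ with probability at least $0.98\min\{1,z^{\rm s}_i(\theta)\}$.*

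**Lemma 5.** *If request rounding is used with probability $\xi$ and parity rounding otherwise, every user $i$ has expected reward at least $\int_0^\infty G(v_i(\theta))\,d\theta$.*

## IV. Extensions

### A. Offline Assignment

Lemma 5 also applies to a solution of the configuration LP.

**Theorem 2.** *For every $\delta>0$ there is $c_\delta>0$ such that, for every fixed $d\ge1$, a randomized polynomial-time algorithm finds an assignment of expected reward at least*
$$\Big(1-\frac1e+c_\delta\,d^{-1/2-\delta}\Big)\mathrm{LP}.$$

### B. Unknown Rewards

Suppose, as in [1], that offloading repeats for $T$ slots. A served task returns an independent reward in $[\underline r,\overline r]$ with unknown mean $\mu_{ij}$, where $\underline r>0$. Demands, capacities, user indices, $N$, $K$ and the reward bounds are known.

Let $\alpha=c_\delta d^{-1/2-\delta}$ be the margin in Theorem 1. Sample every pair that fits on its own
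$$n_0=\Big\lceil\frac{18\,\overline r^{\,2}}{\alpha^2\underline r^2}\ln\frac{12NK}{\alpha}\Big\rceil$$
times in round-robin order. Then run PCO once on the empirical means and keep its assignment.

**Theorem 3.** *For every $T$,*
$$T\,\frac{1+\alpha}2\,\mathrm{OPT}-\mathbb E[\text{total reward}]\le\big(n_0\max\{N,K\}+K\big)N\overline r .$$

The bound does not depend on $T$ because half of the margin pays for estimation error. Appendix G proves both theorems.

## V. Limits of Multi-Resource Offloading

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $d\ge2$, with rewards in $\{0,1\}$ and server-dependent demands.*

*(a) No randomized one-sweep protocol, whatever its running time, has ratio above $\frac12+Cd^{-1/2}\ln^6d$.*

*(b) Some instance has $0<\mathrm{OPT}\le\big(1-\frac1e+Cd^{-1/2}\ln^3d\big)\mathrm{LP}$.*

Together with Theorems 1 and 2, this shows that both margins are $d^{-1/2+o(1)}$. Part (b) is a statement about the LP, and we do not claim computational hardness.

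Both parts use a *rigid server*. Let $\Lambda=\lceil\log_2d\rceil$. Take an integer $\Delta\ge2$ and a power of two $B$ with
$$B\Delta^2(\Lambda+1)\le d.\tag{2}$$
The server has $B$ *blocks*, identified with the vertices of a hypercube, and each block has $\Delta$ *positions*. It also has *options* $1,\dots,d$. A *cell* is a pair (position, option). Each cell holds at most one user, and each user occupies at most one cell.

Two distinct positions are *linked* if their blocks are equal or adjacent. Each ordered linked pair $(u,u')$ gets its own resource. The user in cell $(u,\ell)$ demands $\frac12+\frac\ell{2d}$ of it, the user in cell $(u',\ell)$ demands $\frac12-\frac\ell{2d}$, and all others demand nothing. By (2), at most $d$ resources are used.

**Lemma 6.** *The users of any one option form a feasible set. In every feasible set of users in cells, the users within each block share an option. If $E$ is the set of blocks containing none of these users, then there is a "main" option used by all but at most $\Lambda|E|$ of the other blocks.*

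Mixing options therefore forces the server to leave blocks empty. Appendix H proves the lemma and the theorem.

## VI. Related Work

**Generalized assignment.** Fleischer et al. [3] obtain $1-1/e-\varepsilon$ whenever the single-server problem has an approximation scheme, and [15] gives a fast algorithm with this ratio. Feige and Vondrák [4] exceed $1-1/e$ for one resource. We follow their idea of treating large and small items by different roundings. For identical two-dimensional bins with bin-independent items, Cohen, Kulik and Shachnai [5] obtain about $0.653$. They note that their method does not improve on $1-1/e$ when $d\ge3$. Theorem 2 gives an improvement for every fixed $d$, though a much smaller one than theirs at $d=2$.

**Online correlated selection.** Fahrbach et al. [6] introduced online correlated selection to beat $1/2$ for edge-weighted matching with free disposal. This is our model with one user per server. Later work reaches $0.5368$ [7] and $0.6$ [8]. The sender and receiver roles come from [6]. Lemma 1 adapts the accounting by reward levels of [10] and the integral formula for the ratio in [7]. Naori and Raz [14] study vector GAP with arriving items, which is a different online model. Our online hard instance follows the elimination pattern of [13].

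**Parities and set systems.** Barak et al. [9] gain an inverse square root of the degree in constraint satisfaction by responding to a low-degree polynomial of random signs. Our receivers use this idea. The descent to a stable set resembles the kernel arguments used for sunflowers [16]. The new ingredient is the online selection of nearly disjoint parities, which controls the effect on every user at every reward level.

## VII. Conclusion

With $d$ resources and server-dependent demands, one sweep can beat $1/2$ by $d^{-1/2+o(1)}$ and no more. The same margin separates the integrality gap of the configuration LP from $1-1/e$. Our constants are far too small to matter in practice, so we report no experiments. It remains open to sharpen the $o(1)$ term, and to decide whether Theorem 4 holds when each user has the same demand at all servers.

## Appendix

### A. Proof of Theorem 1

By Lemmas 1 and 5, the ratio is at least
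$$(1-0.03\xi)\big(\tfrac12+0.09\xi\big)\ge\tfrac12+0.07\xi.$$
Since $k=O_g(d\ln2d)$ and $3/g<\delta$, we have $0.07\xi\ge c_\delta d^{-1/2-\delta}$ for some $c_\delta>0$. For fixed $d$ and $\delta$, the numbers $q$, $k$ and $R$ are constants, so every step takes polynomial time. ∎

### B. Proof of Lemma 1

The function $\psi$ is $100$-Lipschitz and $\psi(0)=0$. Since $\xi\le10^{-3}$, we have $G'\in[0.8,1.2]$ almost everywhere.

The term $100(0.99-v)$ affects $\psi$ only for $v>0.98$. Also $\int_0^1\min\{-\ln(1-v),1\}\,dv=1-1/e$. Hence
$$\int_0^1\psi\ge0.98(1-1/e)-0.002-0.02>0.597.$$
Integration by parts then gives
$$\Gamma:=b(0)=\int_0^\infty e^{-t}F(t)\,dt=\int_0^1G(v)\,dv\ge\tfrac12+0.09\xi.$$

Next, $e^zF'(z)\in[0.8,1.2]$, so $e^zb(z)\in[0.4,0.6]$. Since $b'=b-F'$ almost everywhere, we get $-2b\le b'\le0$ and
$$F(z)=\big(\Gamma-b(z)\big)+\int_0^zb(t)\,dt.\tag{3}$$

Consider the potential $\Phi=\sum_i\int_0^\infty\int_0^{z_i(\theta)}b(t)\,dt\,d\theta$. A step that chooses $S$ increases $\Phi$ by at least $q^{-1}e^{-2/q}\sum_{i\in S}w_i$.

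Let $O_j$ be the set served by $j$ in an optimal assignment. Bids decrease as loads grow. Summing over all steps, and writing $z_i$ for the final loads,
$$\Phi\ge\Big(1-\frac3q\Big)\sum_j\sum_{i\in O_j}\int_0^{\mu_{ij}}b(z_i(\theta))\,d\theta.$$
The sets $O_j$ are disjoint and $\Gamma-b\ge0$, so
$$\sum_i\int_0^\infty\big(\Gamma-b(z_i(\theta))\big)d\theta\ge\sum_j\sum_{i\in O_j}\int_0^{\mu_{ij}}\big(\Gamma-b(z_i(\theta))\big)d\theta.$$
Add these two inequalities and apply (3). ∎

### C. Proof of Lemma 2

Of two conflicting marked sets, one whose last server is no earlier than the other's is not accepted. This proves the first claim.

Let $Q_g$ be a record of size $g^g$. If a subset $Q_l$ of size $g^l$ is not stable, it has a subset $Q_{l-1}$ of size $g^{l-1}$ with $\nu(Q_{l-1})>\kappa\,\nu(Q_l)$. This cannot happen for all $l=g,\dots,1$, because it would give $\nu(Q_0)>\kappa^g=k$. So the record contains a stable set $Q$. With probability $1/g$, the algorithm draws $n=|Q|$.

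Fix $P\subset Q$ of size $n/g$. Each record has at most $2^R$ subsets, so $\sum_{Q'\supset P}\nu(Q')\le2^R\nu(P)$. Each stable $n$-set $Q'\supset P$ has $\nu(Q')\ge\nu(P)/\kappa$. Hence at most $2^R\kappa$ stable $n$-sets contain $P$, and at most $4^R\kappa$ conflict with $Q$.

With probability at least $\pi/2$, the set $Q$ is marked and none of these is. Independently, the roles are as required with probability at least $2^{-R}$. Multiplying the three probabilities gives the bound. ∎

### D. Proof of Lemma 3

Write $y_j=y_{ij}$ and $y^*=\max_{j\in J}y_j$. Below, $C$ and $c$ denote positive constants that depend only on $g$. If $y^*=1$, then $\mathrm{miss}(J)=0$ and both claims hold. So assume $y^*<1$.

**Expansion.** For $j\in J$ define
$$f_j=\mathbf 1[i\notin S_j],\qquad D_j=\frac{f_j+1-y_j}2,\qquad\rho_j=\frac{f_j-1+y_j}{f_j+1-y_j}.$$
Thus $\rho_j=-1$ if $i\in S_j$, and $0\le\rho_j\le y_j$ otherwise. Put $\rho_j=0$ for $j\notin J$. Let $D=\prod_{j\in J}D_j$ and $a=\sum_j|\rho_j|$. Write $\rho^W=\prod_{j\in W}\rho_j$, and similarly for $x$, $h$ and $\bar h$. Since $D_j(1+|\rho_j|)=\max\{f_j,1-y_j\}$,
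$$D\prod_j(1+|\rho_j|)\le1.\tag{4}$$

The sets $S'_j$ are independent of each other and of everything else. Averaging over them, and then over the receivers' signs, gives
$$\mathrm{miss}(J)=\mathbb E\Big[D\prod_j(1+\rho_jx_j)\Big]=\mathbb E\Big[DZ\sum_W\rho^W\bar h^W\Big].\tag{5}$$
Here $W$ ranges over sets of receivers, and $Z=\prod_{s\text{ sender}}(1+\rho_sx_s)$.

Condition on $n$, the sets $S_j$, the roles and the marks. The senders' signs are still independent and uniform, and we write $\mathbb E_x$ for the average over them. We have $Z\ge0$ and $DZ\le1$. Also $\mathbb E_x[Zx^U]=\rho^U$ for every set $U$ of senders. In particular, $W=\emptyset$ contributes $D$.

**Terms with $|W|>g$.** Since $|\bar h_j|\le1/\kappa$, inequality (4) bounds their total by
$$D\,(a/\kappa)^{g+1}\prod_j(1+|\rho_j|)\le a^{g+1}/k.$$

**Removing the clipping.** At most $2^Rk$ accepted sets end at $j$, and they give distinct monomials. So $h_j$ has degree at most $R$ and $\|h_j\|_2\le\kappa^{-2}$.

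We use hypercontractivity [12, Theorem 9.21]: a polynomial $h$ of degree at most $R$ in independent uniform signs satisfies $\|h\|_p\le(p-1)^{R/2}\|h\|_2$ for $p\ge2$. For $1\le|W|\le g$,
$$|h^W-\bar h^W|\le|h^W|\sum_{j\in W}(\kappa|h_j|)^g.$$
By Hölder's inequality, the right side has mean at most $C\kappa^g\kappa^{-2g}=C/k$. Since $DZ\le1$, replacing $\bar h$ by $h$ in all these terms costs at most $Ca(1+a)^g/k$.

**Terms with $2\le|W|\le g$.** We have
$$\mathbb E_x[Zh^W]=(-\eta)^{|W|}\sum_{(Q_j)_{j\in W}}\rho^U,$$
where $Q_j$ ranges over accepted sets ending at $j$, and $U$ is the symmetric difference of the sets $Q_j\setminus\{j\}$.

By Lemma 2, the number of senders of $Q_j$ that lie in no other set of the tuple is at least
$$(n-1)-(g-1)(n/g-1)\ge n/g.$$
Choose a set $P_j$ of $n/g$ such senders. The $P_j$ are disjoint subsets of $U$, so $|\rho^U|\le\prod_{j\in W}|\rho^{P_j}|$.

Again by Lemma 2, $P_j$ determines $Q_j$. Since $\sum_{|P|=n/g}|\rho^P|\le a^{n/g}$, we obtain $|\mathbb E_x[Zh^W]|\le(\eta a^{n/g})^{|W|}$. As $\eta^2\le1/k$, these terms contribute at most $Ca(1+a)^C/k$.

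**Terms with $|W|=1$.** They contribute $-D\eta\sum_{Q\text{ accepted}}\rho^Q$.

Let $X$ count the accepted sets $Q\subseteq J$ with $i\in S_j$ for all $j\in Q$. Each has $\rho^Q=1$, because $n$ is even. Every other accepted $Q$ has a member with $|\rho_j|\le y^*$. Hence $|\rho^Q|\le y^*|\rho^P|$ for a set $P$ of $n/g$ other members, and $P$ determines $Q$. The contribution is therefore at most
$$-\eta DX+\eta\,y^*D\,a^{n/g}.$$

**Averaging.** We now remove the conditioning. First,
$$\mathbb ED=\prod_{j\in J}(1-y_j)\le e^{-z-y^{*2}/2}.$$
Next, $a$ is at most $z$ plus the number of $j\in J$ with $i\in S_j$. That number is a sum of independent indicators with mean $z$. So $\mathbb E[a(1+a)^t]\le C_t\,z(1+z)^t$ for each fixed integer $t\ge0$.

The same bound holds under the measure with density $D/\mathbb ED$. Under that measure the indicators remain independent and have means $y_j/2$. It follows that
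$$\eta\,y^*\,\mathbb E[Da^{n/g}]\le\mathbb ED\cdot y^*\cdot C\eta z(1+z)^R\le\mathbb ED\cdot\frac{y^{*2}}4+\frac{Cz(1+z)^C}k.$$
The last step uses $st\le s^2/4+t^2$. Collecting all terms of (5),
$$\mathrm{miss}(J)\le e^{-z-y^{*2}/4}-\eta\,\mathbb E[DX]+\frac{Cz(1+z)^C}k.\tag{6}$$

**Part (b).** Let $m_0=10^{-8}$. If $y^*\ge m_0/(2R)$, the first term of (6) is at most $e^{-z}-c$.

Otherwise, let $J'\subseteq J$ be the servers of the given class that form large pairs with $i$. Let $Y$ consist of $J$ and all servers of that class with $y_j\le1/2$. Then $Y$ has mass at most $10$, and $y_j\le1/2$ throughout $Y$.

Consider the event that $i\in S_j$ for exactly $R$ servers of $Y$, all of them in $J'$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, its probability is at least
$$e^{-20}\sum_{Q\subseteq J',\,|Q|=R}\ \prod_{j\in Q}y_j\ \ge\ e^{-20}\,\frac{(m_0/2)^R}{R!}.$$
On this event, $D\ge2^{-R}e^{-10}$ and these $R$ servers form a record of $i$. Lemma 2 gives $\mathbb E[DX]\ge c/\kappa$.

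In both cases,
$$\mathrm{miss}(J)\le e^{-z}-c\,k^{-1/2-3/g}+C/k.$$
Take $c_0=\min\{c/4,10^{-3}\}$. Since $1/2+3/g\le7/8$, part (b) follows when $k_0$ is large.

**Part (a).** If $z\le\ln k+1$, apply (6) directly. Otherwise apply it to a subset of $J$ with mass in $[\ln k,\ln k+1]$. In either case,
$$\mathrm{miss}(J)\le e^{-z}+C\min\{z,1\}\frac{(\ln k)^C}k.$$
Now $\min\{z,1\}\le2(1-e^{-z})$ and $\xi\ge c_0k^{-7/8}$. Increasing $k_0$ gives part (a). ∎

### E. Proof of Lemma 4

By induction on the servers, the set $\{u_i\ge\theta\}$ has measure $\min\{1,z^{\rm s}_i(\theta)\}$. Suppose $i$ is active and $U_i$ lies in the final such set. Then $i$ sends a request to a server $j$ with $\mu_{ij}\ge\theta$, and the first such $j$ is determined by $U_i$.

The other users request $j$ independently. On any resource, their total demand is a sum of independent terms in $[0,\sigma]$ with mean at most $0.99$. By Bernstein's inequality, it exceeds $0.995$ with probability at most
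$$\exp\big(-0.005^2/(2\sigma)\big)\le1/(100d).$$
User $i$ adds at most $\sigma\le0.005$. So $i$ is admitted with conditional probability at least $0.99$, and $0.99^2\ge0.98$. ∎

### F. Proof of Lemma 5

Drop the index $i$ and let $V=\int_0^\infty v(\theta)\,d\theta$. Call a level $\theta$ *regular* if $z(\theta/1.001)\le5$ and $z(10^6\theta)\le0.001$.

Let $\theta_1=\sup\{\theta:z(\theta)>5\}$ and $\theta_2=\sup\{\theta:z(\theta)>0.001\}$, with $\sup\emptyset=0$. Then $V\ge\theta_1/2$ and $V\ge0.0005\,\theta_2$. An irregular level with $z(\theta)\le5$ lies in $[\theta_1,1.001\theta_1]\cup[0,10^{-6}\theta_2]$. Such levels therefore have measure at most $0.004V$.

Let $p(\theta)$ be the probability that the user's reward is at least $\theta$. Lemma 3(a), with $J=\{j:\mu_{ij}\ge\theta\}$, gives $p(\theta)\ge(1-1.001\xi)v(\theta)$ at every level. We claim that regular levels satisfy
$$p(\theta)\ge(1-1.001\xi)\,v(\theta)+\xi\,\psi(v(\theta)).\tag{7}$$

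If large pairs contribute less than $0.002$ to $z(\theta)$, then (7) follows from Lemmas 3(a) and 4.

Otherwise, the large pairs with rewards in $[\theta,10^6\theta)$ have mass at least $0.001$. They lie in fewer than $14000$ classes, so one class holds mass at least $10^{-8}$ of them. All rewards in that class exceed $\theta/1.001$, so its total mass is at most $5$. Lemma 3(b) gives $p(\theta)\ge(1-\xi)(v(\theta)+2\xi)$. This implies (7), since $\psi\le1$.

Inequality (7) also holds when $z(\theta)>5$, because $\psi$ then vanishes. Integrate over $\theta$. The remaining levels cost at most $0.004\xi V$, which gives the function $G$ in (1). ∎

### G. Proofs of Theorems 2 and 3

*1) Theorem 2.* We use the following result of [3]. A polynomial-time $\beta$-approximation for the single-server problem yields, for every fixed $\varepsilon>0$, a polynomial-time computable solution of the configuration LP with value at least $(\beta-\varepsilon)\mathrm{LP}$. Together with [11], this gives lotteries of value at least $(1-0.1\xi)\mathrm{LP}$. All their loads satisfy $z\le1$.

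For $0.1\le z\le1$ we have $\psi(v)\ge0.96z$ and $v\ge(1-1/e)z$, so
$$G(v)\ge(1-1/e+0.3\xi)z.$$
For $z<0.1$ we have $v\ge0.95z$, and the same bound holds. Finally, $\sum_i\int_0^\infty z_i(\theta)\,d\theta=\sum_{i,j}\mu_{ij}y_{ij}$. By Lemma 5, the expected reward is at least $(1-1/e+0.2\xi)\mathrm{LP}$. Bound $\xi$ as in Appendix A. ∎

*2) Theorem 3.* A cyclic schedule samples every pair once in $\max\{N,K\}$ slots, with at most one task per server in each slot.

Put $\varepsilon=\alpha/6$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ every estimate is within $\varepsilon\underline r\le\varepsilon\mu_{ij}$ of its mean. By Theorem 1, the final assignment has expected true reward at least
$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\Big(\frac12+\alpha\Big)\mathrm{OPT}\ge\frac{1+\alpha}2\,\mathrm{OPT}.$$
So only the exploration and the sweep contribute positive regret, at most $N\overline r$ per slot. ∎

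### H. Proofs of Lemma 6 and Theorem 4

*1) Lemma 6.* The users of one option load each resource by at most $1$.

Two users in the same position $u$ overload any resource $(u,u')$. Users in cells $(u,\ell)$ and $(u',\ell')$ with linked positions fit together only if $\ell\le\ell'$ and $\ell'\le\ell$. So the option is constant on each connected component of the nonempty blocks.

Take the option of a largest component as the main option, or any option if all blocks are empty. Every other component has at most $B/2$ vertices. By the edge-isoperimetric inequality for the hypercube, it has at least as many outgoing edges as vertices. All these edges end in $E$, whose vertices have degree at most $\Lambda$. ∎

For Theorem 4 we may assume that $d$ is large, by increasing $C$. Given $\Delta$, we always take the largest power of two $B$ allowed by (2).

*2) Theorem 4(a).* We construct a random instance. It suffices to bound the expected reward of every deterministic protocol on it.

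**Construction.** There are $N=d^3$ users, all initially *alive*. Start with $s_1=0$. While $e^{2s_t}\le\sqrt d/\Lambda^6$, let server $t$ be rigid with
$$\Delta_t=\lceil\Lambda^4e^{2s_t}\rceil,\qquad k_t=B_t\Delta_t,\qquad s_{t+1}=s_t+k_t/N.$$
Condition (2) can be met, and $de^{-2s_t}/(8\Lambda^5)\le k_t\le d$. Also $s_t\le\Lambda/4$, so there are at most $d^4$ rigid servers.

Fill all cells of server $t$ with distinct users drawn uniformly from all $N$, independently of the past. Alive users in cells have reward $1$ at this server, and all others have reward $0$. Then draw a uniform secret option, whose users are dead from slot $t+1$ on.

One last server has zero demands and gives reward $1$ to all users still alive. Assign each user to the server where it dies, or to the last server. This shows that $\mathrm{OPT}=N$.

**Unserved users disappear slowly.** Let $V_t$ be the set of users who are alive at slot $t$ and have not previously been admitted with reward $1$. Put $p_t=|V_t|/N$ and $\varepsilon_t=\Lambda^4e^{2s_t}/\sqrt d\le\Lambda^{-2}$.

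Call slot $t$ *typical* if both of the following hold:

- every (block, option) pair contains $(1\pm\frac1{3\Lambda})p_t\Delta_t$ users of $V_t$;
- every option contains at most $(1+\varepsilon_t)p_tk_t$ users of $V_t$.

Suppose $p_t\ge e^{-2s_t}/2$. Then $p_t\Delta_t\ge\Lambda^4/2$ and $\varepsilon_t^2p_tk_t\ge\Lambda^3/16$. By Chernoff's bound for sampling without replacement, slot $t$ is typical with conditional probability at least $1-4d^2e^{-\Lambda^2/54}$.

In a typical slot, compare a feasible set with its main option. Each empty block loses at least $\frac23p_t\Delta_t$ users of $V_t$. Each block using another option gains at most $\frac2{3\Lambda}p_t\Delta_t$. By Lemma 6, the set contains no more users of $V_t$ than its main option does. Counting both admissions and deaths,
$$p_{t+1}\ge p_t\Big(1-2(1+\varepsilon_t)\frac{k_t}N\Big)\ge p_t\exp\Big(-(2+3\varepsilon_t)\frac{k_t}N\Big).$$

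The numbers $\varepsilon_t$ increase with $t$. So, as long as all earlier slots are typical,
$$p_t\ge e^{-2s_t}(1-\Lambda\varepsilon_t)=e^{-2s_t}-\Lambda^5/\sqrt d.\tag{8}$$
In particular $p_t\ge e^{-2s_t}/2$. By induction and a union bound, (8) holds at all rigid servers with probability at least $1-1/d$.

**About half of the users die unserved.** Given the past, the secret option contains $p_tk_t$ users of $V_t$ in expectation. The protocol admits at most $k_t$ users in cells. Each of them lies in the secret option with probability $1/d$. Hence the expected fraction of users who die unserved is at least
$$\sum_t\frac{k_t}N\Big(e^{-2s_t}-\frac{\Lambda^5}{\sqrt d}-\frac2d\Big)\ge\int_0^{s_{\rm end}}e^{-2s}\,ds-O\Big(\frac{\Lambda^6}{\sqrt d}\Big)=\frac12-O\Big(\frac{\Lambda^6}{\sqrt d}\Big).$$
Here $s_{\rm end}$ is the first $s_t$ with $e^{2s_t}>\sqrt d/\Lambda^6$. This proves (a).

*3) Theorem 4(b).* Use $d$ rigid servers with $\Delta=2\Lambda^4$ and unit rewards. Take $N=dB\Lambda^4\ge d^2/(16\Lambda^5)$ users.

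For each server, each user independently picks a uniform (block, option) pair. With probability $1-o(1)$, no pair is picked more than $\Delta$ times, so all users can be placed in cells. Choosing a uniform option at each server gives $y_{ij}=1/d$. Thus $\mathrm{LP}=N$.

A *pattern* gives each block of each server an option or declares it empty, subject to the conclusion of Lemma 6. It *covers* a user if the user's pick agrees with it at some server. By Lemma 6, $\mathrm{OPT}$ is at most the largest number of users covered by a pattern.

There are $d^d$ *pure* patterns, which use one full option at each server. Each covers the users independently with probability $1-(1-1/d)^d\le1-1/e+1/d$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every pure pattern covers at most
$$(1-1/e+1/d)N+\sqrt{Nd\Lambda}\tag{9}$$
users.

Now fix a pattern with $m\ge1$ empty blocks in total. Subtract from its coverage that of the pure pattern formed by its main options. The difference is a sum of $N$ independent variables in $\{-1,0,1\}$. Its mean is at most
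$$-N(1-1/d)^{d-1}\frac m{Bd}\le-\frac{m\Lambda^4}3.$$
Each variable is nonzero with probability at most $(m+2\Lambda m)/(Bd)$, so the variance is at most $3\Lambda^5m$.

Put $u=40d\Lambda^2+m\Lambda^4/3$, so that the variance is at most $9\Lambda u$. By Bernstein's inequality, the difference exceeds $40d\Lambda^2$ with probability at most
$$e^{-u/(20\Lambda)}=e^{-2d\Lambda-m\Lambda^3/60}.$$

Such a pattern differs from its pure pattern in at most $(\Lambda+1)m$ blocks. The number of these patterns is therefore at most
$$d^d\big(dB(d+1)\big)^{(\Lambda+1)m}\le e^{d\Lambda+6\Lambda^2m}.$$
Sum the failure probabilities over all patterns and all $m\ge1$. With probability $1-o(1)$, no pattern exceeds (9) by more than $40d\Lambda^2$. Dividing by $N$ gives $\mathrm{OPT}/\mathrm{LP}\le1-1/e+O(\Lambda^3/\sqrt d)$. ∎
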